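# Above the Canopy — Nearly Tight Query Bounds for Sampling with Cover Trees and Hashing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Assigning $n$ observations to $m\le n$ exponential-family atoms by posterior sampling naively takes $nm$ inner products. The Canopy sampler reduces this work with two cover trees, and its authors suggested that adding hashing might make it nearly linear. We determine how many inner products with the data are needed. Let observations and atoms have norms at most $R$ and $T$, and let both sets have expansion constant at most $c=2^d$. Charging one unit per inner product and per output label, the worst-case cost is

$$n+\min\big\{nm,\ (nR^2T^2)^{d/(d+2)}\big\}$$

up to factors polynomial in $c$ and $\log n$. The lower bound, stated for integer $c$ and $n$ a power of $c$, is unconditional. It allows adaptive queries, exact real answers and constant sampling error. The matching sampler is exact even though its hashes can fail undetected. For fixed $c$, samplers that only evaluate likelihoods need $(RT)^d$ in place of the last term, up to logarithms. For example, with $d=4$, $m=n$ and $RT=\sqrt n$, their cost exponent is $2$, while the optimum is $4/3$.

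## 1. Introduction

A search tree gains its speed by discarding candidates that cannot win. A sampler must give every candidate its correct probability, so it is less clear how much a tree can save. The question arises in each iteration of Gibbs sampling or stochastic EM for a mixture. Every observation $x_i$ needs an independent draw from

$$\pi_i(z)\propto w_z\exp\langle x_i,\theta_z\rangle,\qquad z=1,\dots,m. \tag{1}$$

We call these $n$ draws a *sweep*.

Canopy (Zaheer et al., 2017) performs a sweep with cover trees on the observations and on the atoms $\theta_z$. Apart from tree construction and traversal, its guarantee per draw is

$$O\big(|S_\lambda|+c^4\exp(2^{\lambda+2}R)\big), \tag{2}$$

where $S_\lambda$ is the level of the atom tree at resolution $2^\lambda$. That paper aims at $\tilde O(m+n)$ per sweep. It closes by identifying inner products as the bottleneck and proposing hashing as a remedy, in the hope of reaching time $\tilde O(m+n+D)$ in ambient dimension $D$.

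We find the limit of this program, measured in queries to the data. With $d=\log_2c$, put

$$U=(nR^2T^2)^{d/(d+2)},\qquad V=n+\min\{nm,U\}. \tag{3}$$

An exact sweep is possible at cost $O(c^9V\log^4n)$. For integer $c$ and $n$ a power of $c$, cost $\Omega(V/(c\log^3n))$ is necessary in the worst case. In terms of (2), the worst-case packing term can be paid once per sweep and the exponential can be replaced by a square. No further polynomial gain is available.

The sampler uses exact inner products between coarse nodes of one tree and fine nodes of the other. It estimates what remains by random projection. A rarely executed repair step cancels the bias that unlucky projections introduce. For the lower bound, we hide a Gaussian mixture below the resolution of both trees. Its noise prevents a query from usefully testing many atoms at once.

The sampler consists of a shared table (Sec. 3.1), a hashed proposal (Sec. 3.2.1) and the repair step (Sec. 3.2.2). Sec. 4 proves the bounds, and shows that neither likelihood evaluations alone nor certified rejection envelopes attain them. Sec. 5 draws the consequences for Canopy.

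## 2. Background

We fix the cost model and state the two results that we import.

### 2.1. Latent Variable Models

We identify an observation with its sufficient statistic in $\mathbb R^D$. If component $z$ has prior $p(z)>0$ and density $\exp(\langle x,\theta_z\rangle-g(\theta_z))$ against a base measure, then (1) holds with $w_z=p(z)e^{-g(\theta_z)}$.

A finite set has *expansion constant* at most $c\ge2$ if doubling the radius of any closed ball centered in the set multiplies its number of points by at most $c$. Let $2\le m\le n$. An instance is *admissible* if it has $n$ distinct observations of norm at most $R$, at most $m$ distinct atoms of norm at most $T$, and both sets have expansion constant at most $c$.

A sampler is given the parameters, the atoms, the weights, and the structure of a cover tree on each set. It learns about the observations through adaptive queries with exact answers. A *basic query* returns $\langle a,x_i\rangle$ for any chosen vector $a$. This includes likelihood evaluations ($a=\theta_z$), coordinate reads and random projections. Our sampler uses only basic queries. Our main lower bound holds in each of two stronger models:

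- **Linear model.** A query returns $\sum_i\langle a_i,x_i\rangle$ for any chosen $a_1,\dots,a_n$. This includes projections of centroids.
- **Pairwise model.** A query is basic or returns $\langle x_i,x_{i'}\rangle$, possibly with $i=i'$. This gives access to norms and distances.

The *cost* is $n$ plus the expected number of queries. A sampler is *exact* if its output has law $\prod_i\pi_i$ on every admissible instance. It is *rough* if, on every admissible instance, its $n$ marginals are within total variation distance $1/4$ of the $\pi_i$ on average. Statements about running time assume exact real arithmetic, elementary functions, and uniform and Gaussian variates.

### 2.2. Bernoulli Factories

Suppose we can flip a coin of unknown bias $p$, and we know $C\ge1$ with $Cp\le1/2$. Then one flip of bias exactly $Cp$ can be produced from $O(C)$ flips in expectation (Huber, 2016).

### 2.3. Cover Trees

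A cover tree (Beygelzimer et al., 2006) has nested levels $S_\lambda\subseteq S_{\lambda-1}$. Points of $S_\lambda$ are more than $2^\lambda$ apart, and each point of $S_{\lambda-1}$ has a parent in $S_\lambda$ within distance $2^\lambda$. It can be built with $c^{O(1)}n\log n$ operations and distance evaluations (Elkin & Kurlin, 2023, Cor. 3.10). So in the pairwise model, charging for the data tree would not change our conclusions.

Choose $\lambda_0$ with $2^{\lambda_0+1}\le R<2^{\lambda_0+2}$. For $j\ge0$, let $x^{(j)}$ be the ancestor of $x$ in $S_{\lambda_0-j}$. Then

$$\|x-x^{(j)}\|\le R2^{-j},\qquad x^{(j)}\text{ takes at most }c^{j+4}\text{ values}. \tag{4}$$

The first claim is a geometric sum. For the second, the balls of radius $R2^{-j-3}$ around these ancestors are disjoint, and each contains the whole set after $j+4$ doublings. The same holds for the atoms, with $T$ in place of $R$.

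## 3. Our Approach

We split every inner product into a part read from a table and a small remainder. An integer $K\ge0$ controls the split.

### 3.1. A table shared by all observations

Write $x=\sum_{j=0}^{K+1}\delta_j$, where

$$\delta_0=x^{(0)},\qquad \delta_j=x^{(j)}-x^{(j-1)}\ \ (1\le j\le K),\qquad \delta_{K+1}=x-x^{(K)}.$$

By (4), $\|\delta_j\|\le3R2^{-j}$. With the convention $\theta^{(-1)}=0$, bilinearity gives

$$\langle x,\theta_z\rangle=\sum_{j=0}^{K}\langle\delta_j,\theta_z^{(K-j)}\rangle+\sum_{j=0}^{K+1}\langle\delta_j,\theta_z-\theta_z^{(K-j)}\rangle. \tag{5}$$

The first sum involves only products $\langle x^{(j)},\theta_z^{(j')}\rangle$ with $j+j'\in\{K-1,K\}$. Over all observations and atoms there are at most $2(K+1)c^{K+8}$ of them. We query them once and store them.

The second sum is $f_z=\langle v,\eta_z\rangle$ for the concatenated vectors

$$v=(2^j\delta_j)_{j=0}^{K+1},\qquad \eta_z=\big(2^{-j}(\theta_z-\theta_z^{(K-j)})\big)_{j=0}^{K+1}.$$

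Their blocks have norms at most $3R$ and $T2^{-K}$ respectively. Hence

$$\|v\|\,\|\eta_z\|\le t:=\max\{1,\ 3(K+2)RT2^{-K}\}. \tag{6}$$

If $t=1$, we can propose from the tabulated part and accept with probability $e^{f_z-1}\ge e^{-2}$. For fixed $c$, this and brute force give cost $\tilde O(n+\min\{nm,(RT)^d\})$ using only likelihood evaluations. For larger $t$, plain rejection may need $e^{\Omega(t)}$ trials. We now replace that exponential by a square.

### 3.2. Sampling for one observation

Fix $x$, with posterior $\pi$ and log-weights $\ell_z=\ln w_z+\langle x,\theta_z\rangle$. The table supplies every $\ell_z-f_z$. A *probe* is a random vector $(\xi_z)_z$ with mean $(f_z)_z$ such that

$$\mathbb E\,e^{s(\xi_z-f_z)}\le e^{2s^2t^2}\qquad\text{for }|s|\le1/(4t). \tag{7}$$

To obtain one, draw a standard Gaussian vector $\zeta$ in the span of the $\eta_z$ and set $\xi_z=\langle\zeta,v\rangle\langle\zeta,\eta_z\rangle$. This takes $K+2$ basic queries, one for each of $x^{(0)},\dots,x^{(K)},x$.

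As a quadratic form in $\zeta$, the variable $\xi_z$ has at most two nonzero eigenvalues, and their squares sum to at most $t^2$. So (7) follows from $\mathbb Ee^{s(\chi_1^2-1)}\le e^{2s^2}$ for $|s|\le1/4$. We may replace $v$ by its projection onto the span of the $\eta_z$. The values $f_z$ therefore determine the law of the probe.

#### 3.2.1. The hashed proposal

Let $J=\lceil e^2\ln m\rceil$ and $k=\lceil8t^2\ln(24J^2m^3)\rceil$.

1. Average $k$ independent probes and add the tabulated part. This gives estimates $\hat\ell_z=\ell_z+\epsilon_z$.
2. Repeat at most $J$ times: draw $z$ with probability proportional to $e^{\hat\ell_z}$, query $\ell_z$, and return $z$ with probability $\min\{1,e^{-\epsilon_z-1}\}$.
3. If nothing was returned, query all the $\ell_z$ and draw from $\pi$.

By (7), $\mathbb Ee^{s\epsilon_z}\le e^{2s^2t^2/k}$ for $|s|\le k/(4t)$. Call the probes *bad* if some $|\epsilon_z|>1$. Taking $s=\pm k/(4t^2)$ and $s=-2$ gives

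$$\Pr(\text{bad})\le2me^{-k/(8t^2)}\le\frac1{12J^2m^2},\qquad \mathbb Ee^{-2\epsilon_z}\le e. \tag{8}$$

If the probes are not bad, each trial returns $z$ with probability proportional to $e^{\ell_z}$ and succeeds with probability at least $e^{-2}$. The output then has law $\pi$, and step 3 is reached with probability at most $1/m$.

#### 3.2.2. The repair step

Bad probes bias the output, and the sampler need not notice them. We show that the bias is small *relative to every* $\pi(z)$, however small $\pi(z)$ is.

Let $\hat q$ be the output law given the probes, and let $\bar\epsilon=\sum_z\pi(z)\epsilon_z$. Jensen's inequality gives

$$\sum_ze^{\hat\ell_z}\ge e^{\bar\epsilon}\sum_ze^{\ell_z}.$$

One trial thus returns $z$ with probability at most $\pi(z)e^{-\bar\epsilon}$, and step 3 adds at most $\pi(z)$. The relative error $\omega_z=\hat q(z)/\pi(z)-1$ therefore satisfies

$$-1\le\omega_z\le Je^{-\bar\epsilon}, \tag{9}$$

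and it vanishes unless the probes are bad.

Put $\omega_z^\pm=\mathbb E\max\{\pm\omega_z,0\}$. Convexity and (8) give $\mathbb Ee^{-2\bar\epsilon}\le e$. By Cauchy–Schwarz,

$$\omega_z^+\le J\sqrt{e\Pr(\text{bad})}\le\frac1{2m},\qquad \omega_z^-\le\Pr(\text{bad})\le\frac1{2m}. \tag{10}$$

The unconditional output law is $q(z)=\pi(z)(1+\omega_z^+-\omega_z^-)$. It follows that

$$r(z):=m\pi(z)-(m-1)q(z)=\pi(z)\big[1-(m-1)\omega_z^++(m-1)\omega_z^-\big]$$

is a probability distribution. The final sampler runs Sec. 3.2.1 with probability $1-1/m$. Otherwise it queries all the $\ell_z$, which determine $r$, and draws from $r$. Its law is $(1-1/m)q+r/m=\pi$.

We can draw from $r$ without computing $\omega_z^\pm$. Propose $z\sim\pi$ and toss a fair coin. On heads, accept with probability $1-(m-1)\omega_z^+$. On tails, accept with probability $(m-1)\omega_z^-$. A round returns $z$ with probability $r(z)/2$. The required coins come from simulated probes, which need no queries:

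- For bias $\omega_z^-$, simulate $k$ probes, compute $\omega_z$, and flip with bias $\max\{-\omega_z,0\}$.
- Let $M=\mathbb Ee^{-\bar\epsilon}\in[1,\sqrt e]$. For bias $\omega_z^+/(JM)$, simulate the probes under the law tilted by $e^{-\bar\epsilon}/M$. Then flip with bias $\max\{\omega_z,0\}e^{\bar\epsilon}/J$, which is at most one by (9).

Under the tilt the probes remain independent. With $\bar\eta=\sum_z\pi(z)\eta_z$, each $\zeta$ is centered Gaussian with precision $I+(v\bar\eta^\top+\bar\eta v^\top)/k$. This is positive definite because $k>2t$, and $M$ is an explicit Gaussian integral. Given the $\epsilon_z$, the law $\hat q$ is computed in $O(m)$ time by summing a geometric series.

By (10) and Sec. 2.2, either bias can be scaled up to $(m-1)\omega_z^\pm$ with $O(mJ)$ expected flips. The repair step runs with probability $1/m$, so we have proved the following.

**Lemma 1** *Under (6), the procedure returns an exact draw from $\pi$. It uses $O(t^2\log m)$ probes. In expectation it makes at most $J+3$ likelihood evaluations and simulates $O(J)$ batches of $k$ probes.*

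## 4. Theoretical Analysis

We first total the cost of the sampler and then show that it is nearly optimal.

**Balancing** If $U\ge nm$, evaluate all likelihoods. Otherwise take the least $K\ge0$ with $c^K\ge U$. Then $K=O(\log n)$, and the table costs $O(c^9V\log n)$. Since $4^K\ge U^{2/d}$ and $nR^2T^2=U^{1+2/d}$,

$$nt^2\le n+9(K+2)^2U.$$

By Lemma 1, the draws take $O(nt^2(K+2)\log m)=O(V\log^4n)$ queries. They are independent, because the table is deterministic and each draw uses its own randomness.

**Arithmetic** If all coordinates may be read, cheaper probes are available. Pad $D$ to a power of two. The vectors $v$ and $\eta_z$ have at most $B=(n+m)(K+2)$ blocks in total. Apply to all blocks one random sign change followed by the normalized Hadamard transform (Ailon & Chazelle, 2009).

Let $\gamma=2\ln(4DB)$. By Hoeffding's inequality, with probability at least $1/2$ every transformed block $u$ has $\|u\|_\infty^2\le\gamma\|u\|^2/D$. Check this and retry until it holds.

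Now choose a coordinate $s$ uniformly and set $\xi_z=D\sum_jv_j(s)\eta_{z,j}(s)$, summing over the transformed blocks. This has mean $f_z$ and magnitude at most $\gamma t$, so (7) holds with $\gamma t$ in place of $t$. A probe takes $O(m(K+2))$ time. Its tilted law is a distribution on $D$ coordinates, computed in $O(mD(K+2))$ time and only during repair. The rest of Sec. 3.2 is unchanged.

**Theorem 1** *For $c\ge2$ and $2\le m\le n$, there is an exact sampler that uses only basic queries, has cost $O(c^9V\log^4n)$, and runs in expected polynomial time. An exact variant that reads all coordinates runs in expected time $c^9V(m+D)\log^{O(1)}(nD)$, given the trees.*

For the rest of this section, $c$ is an integer, $n$ is a power of $c$, and $\Lambda=\ln(8n)$.

**Hiding a matrix below the trees** Set $\rho_0=0$ and $\rho_h=2^{h+2}-2$ for $h\ge1$. For a word $u\in\{1,\dots,c\}^H$, let $u|j$ be its prefix of length $j$. Assign orthonormal vectors to all nonempty prefixes and define

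$$\operatorname{pad}(u)=\sum_{h=1}^H\sqrt{(\rho_h^2-\rho_{h-1}^2)/2}\;\,e_{u|(H-h+1)}.$$

Append to each $\operatorname{pad}(u)$ an arbitrary *payload* of norm at most $1/2$. The resulting points have norm below $2^{H+2}$. Say that two words *meet at height* $h$ if their longest common prefix has length $H-h$. For $h\ge1$, their points are then at a distance in $[\rho_h,\rho_h+1]$.

This set has expansion constant at most $c$. Given a radius $s$, take the least $h\ge0$ with $s<\rho_{h+1}+1$. The ball of radius $s$ contains all words that meet its center at height at most $h$. Since $2s<\rho_{h+2}$, the doubled ball contains only words that meet it at height at most $h+1$.

The prefix tree is a cover tree, whatever the payloads are. Let $S_{h+2}$ consist of the words ending in $h$ ones. Separation follows from $\rho_{h+1}>2^{h+2}$, and covering from $\rho_h+1<2^{h+2}$.

Let $N\le m$ be a power of $c$. Give the observations distinct *tags* $u_i$ of length $\log_cn$, and index $N$ atoms by the words of length $\log_cN$. Let $\alpha$ and $\alpha'$ be the largest powers of two not exceeding $R/(4n^{1/d})$ and $T/(4N^{1/d})$. For $\mu>0$ and a matrix $Y$ with rows $y_i\in\mathbb R^N$, define

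$$x_i=\Big(\alpha\operatorname{pad}(u_i),\ 0,\ \frac{2\mu}{\alpha'}y_i\Big),\qquad \theta_z=\alpha'\Big(0,\ \operatorname{pad}(z),\ \frac{e_z}2\Big),\qquad w_z=1. \tag{11}$$

The payload of $x_i/\alpha$ has norm $2\mu\|y_i\|/(\alpha\alpha')$, and $\alpha\alpha'>RT/(64(nN)^{1/d})$. This proves the next lemma.

**Lemma 2** *If all $\|y_i\|\le b$ and $RT\ge2^8\mu b\,(nN)^{1/d}$, then (11) is admissible and $\langle x_i,\theta_z\rangle=\mu Y_{iz}$. The atoms and both trees are independent of $Y$.*

**A Gaussian mixture** Suppose that $N\ge2^{17}$ and

$$RT\ge2^{10}\Lambda\sqrt N\,(nN)^{1/d}. \tag{12}$$

Set $\mu^2=4\ln(8N)$. Draw independent uniform labels $z_i$ and independent rows $y_i\sim\mathcal N(\mu e_{z_i},I_N)$.

These data come from the mixture itself. Take the base measure to be uniform on tags and standard Gaussian on $y$. Component $z$ then has a uniform tag and an independent $y\sim\mathcal N(\mu e_z,I_N)$. Our data are a sample conditioned on its tags, and $\pi_i$ is the true posterior of $z_i$.

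Let $\mathcal G$ be the event that every $\|y_i\|\le2\sqrt{N\Lambda}$. This threshold exceeds $\mu+\sqrt N+\sqrt{2\Lambda}$, so Gaussian concentration gives $\Pr(\mathcal G)\ge7/8$. On $\mathcal G$ the instance is admissible, by (12) and Lemma 2.

The posterior usually identifies the label. Using $S/(1+S)\le\sqrt S$ and the subadditivity of the square root,

$$\mathbb E[1-\pi_i(z_i)]\le\mathbb E\sum_{z\ne z_i}e^{\mu(Y_{iz}-Y_{iz_i})/2}\le Ne^{-\mu^2/4}=\tfrac18.$$

Let $\hat z_i$ be the output of a rough sampler, with law $\hat\pi_i$ given $Y$. Given $Y$, it is independent of $z_i$. It therefore equals $z_i$ with conditional probability at least $\sum_z\pi_i(z)^2-\operatorname{TV}(\hat\pi_i,\pi_i)$. Since $\mathbb E\sum_z\pi_i(z)^2=\mathbb E\pi_i(z_i)$,

$$\frac1n\sum_i\Pr(\hat z_i=z_i,\ \mathcal G)\ge\frac78-\frac18-\frac14=\frac12. \tag{13}$$

Let $Q$ be the number of queries and let $\tau=N/(32\mu^2)$. In each model we define the *effort* $\mathcal E_i$ spent on observation $i$, with $\sum_i\mathcal E_i\le2Q$, and prove

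$$\Pr(\hat z_i=z_i,\ \mathcal E_i\le\tau)\le\tfrac14. \tag{14}$$

Fix $i$ and the sampler's random bits. Abort the run just before $\mathcal E_i$ would exceed $\tau$. A run that aborts or never halts has no output. Let $P_z$ be the law of the transcript when $z_i=z$, and let $P_0$ be its law when $y_i\sim\mathcal N(0,I_N)$. It suffices to show

$$\frac1N\sum_z\operatorname{KL}(P_0\|P_z)\le\frac1{32}. \tag{15}$$

Indeed, the events $\{\hat z_i=z\}$ are disjoint, so Pinsker's and Jensen's inequalities give $\frac1N\sum_zP_z(\hat z_i=z)\le\frac1N+\frac18\le\frac14$.

**Linear queries** Up to a known constant, a query is a Frobenius product $\langle A,Y\rangle$. By Gram–Schmidt, discarding redundant queries, we may take the matrices $A_1,A_2,\dots$ to be orthonormal. Put $\mathcal E_i=\sum_s\sum_zA_s(i,z)^2$, so that $\sum_i\mathcal E_i\le Q$.

Condition on the other labels. Given the past, each answer is Gaussian with variance one, and its means under $P_z$ and $P_0$ differ by $\mu A_s(i,z)$. The chain rule yields

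$$\frac1N\sum_z\operatorname{KL}(P_0\|P_z)=\frac{\mu^2}{2N}\,\mathbb E_0\mathcal E_i\le\frac{\mu^2\tau}{2N}=\frac1{64}.$$

**Pairwise queries** Let $\mathcal E_i$ count the queries that involve observation $i$. Condition on all other rows of $Y$, and begin the transcript with $\|y_i\|$. Each query is now either redundant or a linear measurement of $y_i$. Orthonormalize these measurements, and append further ones so that there are exactly $\lfloor\tau\rfloor$.

Let $F$ be their span and $N'=N-\lfloor\tau\rfloor$. Let $y_F$ be the projection of $y_i$ onto $F$, and put $\nu=\|y_i-y_F\|$. Under $P_0$, by induction on the measurements, the unmeasured component of $y_i$ is conditionally uniform on its sphere. So each answer is conditionally symmetric, with a law that does not depend on the direction chosen. It follows that $\mathbb E_0y_F=0$ and $\nu^2\sim\chi^2_{N'}$.

Let $\psi$ be the moment generating function of one coordinate of a uniform unit vector in $\mathbb R^{N'}$. Let $\kappa_z\le1$ be the distance from $e_z$ to $F$, so that $\sum_z\kappa_z^2=N'$. Then

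$$\frac{dP_z}{dP_0}=\mathbb E_0\big[e^{\mu Y_{iz}-\mu^2/2}\,\big|\,\text{transcript}\big]=e^{\mu\langle y_F,e_z\rangle-\mu^2/2}\,\psi(\mu\nu\kappa_z).$$

We need a lower bound on $\psi$. It satisfies the radial equation $\psi''+(N'-1)\psi'/s=\psi$. Thus $\varphi=\psi'/\psi$, which is nonnegative for $s\ge0$, satisfies $(s^{N'-1}\varphi)'=s^{N'-1}(1-\varphi^2)$. Integrating gives $\varphi\le s/N'$. Substituting this back and integrating twice gives

$$\ln\psi(s)\ge\frac{s^2}{2N'}-\frac{s^4}{4N'^2(N'+2)}.$$

Using $\mathbb E_0\nu^2=N'$ and $\mathbb E_0\nu^4=N'(N'+2)$, we obtain

$$\frac1N\sum_z\operatorname{KL}(P_0\|P_z)\le\frac{\mu^2}2\Big(1-\frac{N'}N\Big)+\frac{\mu^4}{4N'}\le\frac1{64}+\frac1{64}.$$

The last step uses $N'\ge N/2$ and $N\ge32\mu^4$, which holds for $N\ge2^{17}$. This proves (15) in both models.

**Summation** By (13), (14) and Markov's inequality,

$$\frac n4\le\sum_i\Pr(\mathcal E_i>\tau,\ \mathcal G)\le\frac{2\,\mathbb E[Q\mathbf 1_{\mathcal G}]}\tau .$$

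Hence $\mathbb E[Q\mid\mathcal G]\ge n\tau/8\ge nN/(2^{10}\Lambda)$. The conditions $N\le m$ and (12) hold for every $N\le N^*$, where

$$N^*=\min\Big\{m,\ \Big(\frac{RT}{2^{10}\Lambda n^{1/d}}\Big)^{2d/(d+2)}\Big\},\qquad nN^*\ge\frac{\min\{nm,U\}}{(2^{10}\Lambda)^2}.$$

Take $N$ to be the largest power of $c$ in $[2^{17},N^*]$, so that $N>N^*/c$. If there is none, then $N^*<2^{17}c$, and the $n$ outputs already cost $\Omega(nN^*/c)$.

**Theorem 2** *Let $c\ge2$ be an integer, $n$ a power of $c$, and $2\le m\le n$. In the linear model, and also in the pairwise model, every rough sampler has cost $\Omega(V/(c\log^3n))$ on some admissible instance of ambient dimension $O(n)$. The implied constants are absolute.*

Our sampler differs from Canopy in two ways: it queries vectors other than atoms, and its proposal is not guaranteed to dominate the target. We now examine samplers that forgo either freedom. Use Lemma 2 with $b=1$ and $\mu=2\ln(8N)$. This is allowed whenever $N\le m$ and $nN\le(RT/(2^9\Lambda))^d$. Take the largest such power $N$ of $c$. We may assume that $N\ge8$, since otherwise the outputs alone give the bound below.

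**Likelihoods only** Let $y_i=e_{\sigma_i}$ with independent uniform $\sigma_i$. Then $\pi_i(\sigma_i)\ge7/8$, so a rough sampler recovers at least half of the $\sigma_i$ in expectation. A likelihood evaluation only tests whether $\sigma_i=z$.

Fix the other rows and the random bits, and follow the run in which every test on row $i$ is negative. To succeed with at most $N/8$ tests on that row, the sampler needs $\sigma_i$ to be among the first $N/8$ values tested or to be the final guess. This has probability at most $1/8+1/N\le1/4$. So in expectation at least $n/4$ rows receive more than $N/8$ tests, and $\mathbb EQ\ge nN/32$.

**Certified envelopes** A *certified* sampler first makes linear queries. It then fixes envelopes $W_i(z)\ge w_ze^{\langle x_i,\theta_z\rangle}$ that hold for every admissible instance consistent with what it has seen. Finally it performs rejection sampling from them, paying one unit per proposal.

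Run it on $Y=0$, and suppose it makes at most $nN/4$ queries. Let $\Pi$ be the orthogonal projector onto their common kernel in $\mathbb R^{n\times N}$. Since $\operatorname{tr}(I-\Pi)\le nN/4$, at least half of the diagonal entries of $\Pi$ are at least $1/2$.

For each such position $(i,z)$, the matrix $Y'=\Pi e_{iz}$ gives the same answers, has row norms at most one, and has $Y'_{iz}\ge1/2$. Hence $W_i(z)\ge e^{\mu/2}=8N$. On $Y=0$, the expected number of proposals is then $\sum_{i,z}W_i(z)/N\ge4nN$.

**Theorem 3** *Under the hypotheses of Theorem 2, every rough sampler that only evaluates likelihoods, and every certified sampler, has worst-case cost*

$$\Omega\Big(n+\frac1c\min\Big\{nm,\ \Big(\frac{RT}{2^9\ln(8n)}\Big)^{d}\Big\}\Big).$$

For fixed $c$, Sec. 3.1 matches this up to logarithmic factors.

## 5. Consequences

In place of experiments, we compare exponents. Fix an integer $c$, and let $m=n$ and $RT=n^\beta$. The table gives the exponent of $n$ in the cost, with each formula clipped to $[1,2]$. The first and last rows are tight. The middle row is the upper bound from Lemma 1 with $v=x$ and $\eta_z=\theta_z$.

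| Method | Exponent | $d=4,\ \beta=1/2$ | $d=10,\ \beta=1/5$ |
|---|---|---|---|
| Trees and likelihood evaluations | $\beta d$ | $2$ | $2$ |
| Hashing without trees | $1+2\beta$ | $2$ | $7/5$ |
| Optimal | $(1+2\beta)\,d/(d+2)$ | $4/3$ | $7/6$ |

**Observations** (1) Cost $\tilde O(m+n)$ can be guaranteed exactly when $\beta\le1/d$. Hashing does not move this threshold, although it greatly slows the growth beyond it. This is consistent with (2), whose two terms depend on the norms.

(2) Precomputing hashes does not avoid the lower bound. Reading a stored projection in a data-independent direction, or its sign, can be simulated by one basic query. The hard instances have $D=O(n)$. So for $\beta>1/d$, cover trees and such hashes cannot guarantee time $\tilde O(m+n+D)$, even if the hashes cost nothing to compute.

(3) Exact, independent draws cost at most a polylogarithmic factor more than draws with constant average error. By Theorem 3, insisting on a certified envelope can cost a polynomial factor.

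## 6. Discussion

We have determined the query cost of a sweep, up to factors polynomial in $c$ and $\log n$, in the parameters that govern Canopy's analysis. We end with the origins of the ideas used and the limits of the result.

**Related works** The two-tree setting is due to Zaheer et al. (2017), and hashed proposals for mixtures to Ahmed et al. (2012). Mussmann et al. (2017) and Zharkov et al. (2026) study softmax sampling and attention when a maximum inner product oracle is available. Our model charges for the queries such an oracle would make. The attention lower bounds of Alman & Song (2023) and Gupta et al. (2025) concern running time and are conditional. The algorithm of Huang & Chen (2026) handles any temperature but requires fixed ambient dimension. We know of no earlier tight bound for a sweep in terms of intrinsic dimension.

The closest precursor of our exponent lies in randomized approximation (Mathé, 1991; Heinrich, 1992; Byrenheid et al., 2018). There, treating coarse scales exactly and fine scales by Gaussian measurements gains one half in the rate of uniform approximation. For a single observation, this corresponds to the exponent $2d/(d+2)$. Our contributions are the dependence on $n$, exactness, and a matching lower bound for the weaker task of drawing one approximate sample per observation.

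Identity (5) is a sparse-grid decomposition (Smolyak, 1963). The same pairing of scales underlies butterfly algorithms (Candès et al., 2009). The divergence computation for linear queries follows Arias-Castro et al. (2013). Correcting an approximate sampler through a rare expensive branch appears in Göbel et al. (2024). Dughmi et al. (2017) use Bernoulli factories to sample exponential weights exactly from noisy scores, with a number of samples polynomial in $m$. Lemma 1 uses a different form of access, in which exact scores are also available, and its probe count is logarithmic in $m$.

**Limitations** Our hard mixtures are degenerate, in that the directions which shape the trees do not affect the likelihood. They show what $n,m,c,R,T$ alone can guarantee, and further statistical assumptions may allow faster sampling. Theorem 2 treats the two query models separately. It does not cover free nonlinear preprocessing beyond the trees, such as learned hashes or information kept from earlier sweeps. Finally, we prove near-optimality only for queries. The running time in Theorem 1 may be improvable.
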